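# Monte-Carlo Search with Minimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** UCT gathers statistics for every position it visits, and its convergence theory supposes that they are never lost. A real transposition table holds only a small part of the game tree. Kocsis, Szepesvári and Willemson asked what becomes of UCT in that case. In this paper we show that in a game of depth $D$ the statistics of $D$ positions are enough. We give a replacement scheme that never looks at the payoffs and leaves the selection and update rules of UCT unchanged. On every finite game tree, with deterministic or stochastic payoffs, the search converges almost surely to the minimax value and tries each suboptimal root move $O(\ln n)$ times. The same holds for every replacement scheme that obeys two rules, and no scheme works with $D-1$ positions. In contrast, tables that prefer shallow, frequent or recent positions can make UCT miss a win forever, even with room for all but logarithmically many positions.

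## 1 Introduction

UCT [8, 9] is the basic algorithm of Monte-Carlo tree search. It generates game episodes from the root and selects the move in each position by the bandit rule UCB1 [1]. It was designed to give a useful answer when stopped early and to reach the game-theoretically best move when given time.

Alpha-beta search finds that move while storing only the line under examination. UCT relies on statistics for all the positions it has seen, whose number can be exponential in the depth. Programs therefore delete statistics or decline to store them. Kocsis, Szepesvári and Willemson [9] proposed a replacement scheme for this purpose and tested it on random trees. They left the theory of UCT with limited memory as an open problem. We ask how small the table can be if UCT is still to converge, and how it should be managed.

Deletion does more than slow the search down. When the search returns to a move whose subtree was deleted, both players have forgotten how to continue. A bad move then looks good because its refutation is lost. A good move looks bad, and is abandoned before its continuation is learned again. Since UCT returns to every move infinitely often, these errors never stop entering the averages.

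Our main observation is that UCB1 corrects the first kind of error by itself. It stays with a flattering move until the move falls back to the level of its competitors, and frequent switching wears this level down. The second kind of error can be corrected by deleting more statistics, at random times. As a result, UCT can converge with the same order of memory as alpha-beta.

Section 2 describes the replacement rules and proves convergence, with a finite-time bound that is uniform over games (Theorem 5). Section 3 shows that conventional tables fail, that the memory requirement is optimal, and that the saving has a price in speed. Section 4 concludes.

## 2 UCT with limited memory

### 2.1 The algorithm

A *game* is a tree of depth at most $D$. Each internal position belongs to MAX or to MIN and has at most $K$ moves, where $K\ge2$. The players need not alternate. A visit to a leaf gives an independent payoff $X\in[0,1]$ from the distribution of that leaf. MAX receives $X$ and MIN receives $1-X$. We write $V(v)$ for the minimax value of position $v$, computed from the means of the leaves.

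The *record* of a position holds, for each move $i$, the number $s_i$ of times the move was played and the total payoff $Y_i$ it brought to the mover. Both are counted from the creation of the record. If some moves are untried, UCT selects one of them uniformly at random. In particular, a position without a record is played uniformly. Otherwise UCT selects a move with the largest *index*

$$\frac{Y_i}{s_i}+c\sqrt{\frac{\ln t}{s_i}},\qquad t=\sum_j s_j, \tag{1}$$

breaking ties at random. The constant $c>0$ is arbitrary; [9] takes $c=\sqrt2$. The payoff of an episode is added to the records along its path.

A *replacement scheme* decides which records are created and which are deleted. Its decisions may be randomized and may depend on the whole past. We treat records as units. In the table of [9], which has one entry per move, a record occupies at most $K$ entries.

### 2.2 The replacement rules

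A position is *on the line* from the moment an episode enters it until an episode takes a path that avoids it. To *clear* a position is to empty its record and delete all records below it. Fix an integer $g\ge0$. A scheme is *admissible* if it obeys the following rules.

**Rule 1.** Every internal position entered by an episode gets a record. While the position is on the line, only clearing may erase this record.

**Rule 2.** When an episode enters a non-root position $w$ that has no running timer, a timer is started.

- A number $\gamma$ is drawn uniformly from $\{0,\dots,g\}$, and $w$ is cleared after $\gamma$ episodes. If $\gamma=0$, it is cleared at once.
- It is then cleared again after $\lambda_1,\lambda_2,\dots$ further episodes. Here $\lambda_1=1$, and the differences $\lambda_{j+1}-\lambda_j\in\{0,1\}$ are independent fair coin flips.
- The timer is cancelled when $w$ leaves the line or a proper ancestor of $w$ is cleared.

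Positions are cleared only as Rule 2 prescribes. The episodes between two consecutive clearings form a *life* of $w$.

The rules leave the management of records off the line open, so any conventional scheme, or an adversary, may take care of them. The smallest admissible scheme takes $g=0$ and deletes every record that leaves the line. It is shown in Figure 1 and never holds more than $D$ records.

```
 1: function search(position, d)
 2: if slot[d] belongs to another position then
 3:     discard slot[d], slot[d+1], ...
 4: if position is a leaf then return its payoff
 5: if slot[d] is free then
 6:     slot[d] := empty record of position
 7:     lifetime[d] := (infinity if d = 0, else 1)
 8: m := move selected by UCT from slot[d]
 9: X := search(position after m, d + 1)
10: update slot[d] with m and X
11: if slot[d] holds lifetime[d] visits then
12:     empty slot[d]; discard slot[d+1], slot[d+2], ...
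13:     with probability 1/2, increase lifetime[d] by one
14: return X
```

**Fig. 1.** One episode of UCT with $D$ records.

Rule 2 has two uses in the proof. A succession of lives of length one occasionally gives a good move enough lucky playouts to pay for relearning its subtree. Later, the slow growth of the lives prevents one misleading life from dominating the average of a move.

### 2.3 Theoretical analysis

We first study UCB1 on a bandit whose arms restart whenever they are left. There are at most $K$ arms. A *run* is a maximal block of consecutive plays of one arm. When a run begins, an infinite sequence $X_1,X_2,\dots$ in $[0,1]$ is drawn, and the run reads its payoffs from the start of this sequence. The terms may be dependent, and their law may depend on the past.

Arm $i$ has a nominal value $\mu_i\in[0,1]$, and $\mu^*=\max_i\mu_i$. Fix $\epsilon\in(0,1)$. For a run of arm $i$ let $S_s=X_1+\dots+X_s$ and

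$$Z=\sup_{s\ge0}\bigl(|S_s-s\mu_i|-\epsilon s\bigr).$$

The run is *modest* if $X_1\le\mu_i+\epsilon$. It is *steady* if $S_s\ge(\mu_i-\epsilon)s$ for all $s$.

**Assumption 1** *There is an integer $H\ge\max(H_0,K,1/\epsilon,c,1/c)$ such that every run, conditionally on everything drawn before it, satisfies*

$$\mathbb E[Z^2]\le H^2,\qquad \mathbb P(\text{modest})\ge 1/H,\qquad \mathbb P(\text{steady})\ge e^{-H}.$$

Here $H_0$ is a sufficiently large absolute constant. Put

$$\eta=e^{-H^2},\qquad U=e^{2H^2},\qquad A=e^{H^9}.$$

Number the runs of each arm consecutively. Let $G$ be the event that, for every arm, every block of its runs $r'+1,\dots,r$ satisfies

$$\sum_{j=r'+1}^{r} Z_j\le H(r-r')+\eta r+U, \tag{2}$$

$$\#\{\text{modest runs}\}\ge (r-r')/H-\eta r-U, \tag{3}$$

$$\#\{\text{steady runs}\}\ge e^{-H}(r-r')-\eta r-U. \tag{4}$$

Subtracting conditional means from the $Z_j$ and from the two indicators gives three martingales per arm. The event $G$ holds if each stays within $(\eta r+U)/2$ of zero for all $r$. By Lemma 8,

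$$\mathbb P(G)\ge1-\frac{12KH^2}{\eta U}\ge1-\frac1H. \tag{5}$$

Let $T_i(t)$ be the number of plays of arm $i$ among the first $t$ plays, and let $I_i(t)$ be its index (1) at that time. Let $Y_i(s)$ be the total payoff of its first $s$ plays. We use repeatedly that an arm which is not played between times $t\ge\max(K,2)$ and $t+j$ satisfies

$$I_i(t+j)\le I_i(t)\sqrt{\frac{\ln(t+j)}{\ln t}}\le I_i(t)\Bigl(1+\frac{j}{2t\ln t}\Bigr). \tag{6}$$

The average of an arm need not approach $\mu_i$, since its runs may stay short. The next two theorems nevertheless provide the two one-sided bounds that the analysis of UCB1 needs. Theorem 4 combines them, and Theorem 5 carries the result up the tree.

**Theorem 2 (No Lasting Overestimates)** *On $G$, for every arm $i$ and every $n\ge2$,*

$$Y_i(T_i(n))\le(\mu_i+6\epsilon)T_i(n)+A\ln n .$$

*Proof.* Fix $i$ and $n$, and write $\mu=\mu_i$ and $Y=Y_i$. We claim that if a run of arm $i$ begins with play $t^*+1\le n$, and $s^*=T_i(t^*)\ge e^{H^8}\ln n$, then

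$$Y(s^*)\le(\mu+5\epsilon)s^*. \tag{7}$$

Suppose that (7) fails. Put $Q=2H^4$, $\Lambda=Q^{4H^5}\le e^{H^6}$ and $m=\lfloor s^*/\Lambda\rfloor$. Then $\ln m\ge H^8/2$, and

$$c\sqrt{\frac{\ln n}{m}}\le\epsilon,\qquad U\le\frac m{H^4},\qquad \sum_{s=m}^{s^*}\frac1{s\ln m}\le\epsilon. \tag{8}$$

Let $\tau$ be the time of the $m$th play of arm $i$. For $\tau\le t<t^*$ define

$$\phi(t)=\min\Bigl(I_i(t),\ \max_{j\ne i}I_j(t)\Bigr).$$

By (8), $\phi(t)\le I_i(t)<2$. We show that $\phi$ can hardly increase. For $\tau\le t<t^*-1$ let

$$a_t=\frac{c\bigl(\sqrt{\ln(t+1)}-\sqrt{\ln t}\bigr)}{\sqrt m}+\frac{\mathbb I(\text{play } t+1 \text{ is of arm } i)}{T_i(t)\ln m}.$$

By (8), the sum of the $a_t$ is at most $2\epsilon$.

If play $t+1$ is of another arm, then $\phi(t)=I_i(t)$, so $\phi(t+1)\le I_i(t+1)\le\phi(t)+a_t$. If it is of arm $i$, then $\phi(t)=\max_{j\ne i}I_j(t)$, and (6) gives $\phi(t+1)\le\phi(t)+1/(t\ln t)\le\phi(t)+a_t$. Hence

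$$\psi(t)=\phi(t)-\sum_{u=\tau}^{t-1}a_u$$

is non-increasing.

Play $t^*$ is not of arm $i$, so $\phi(t^*-1)=I_i(t^*-1)>\mu+5\epsilon$. It follows that $I_i(t)\ge\psi(t)>\mu+3\epsilon$ for $\tau\le t<t^*$. Removing the bias term of (1), we get

$$Y(s)\ge(\mu+2\epsilon)s\qquad\text{for } m\le s\le s^*. \tag{9}$$

Such an average requires many runs. Let $m\le s\le s^*$, and let the first $s$ plays of the arm belong to $R$ runs. Then $Y(s)\le(\mu+\epsilon)s+Z_1+\dots+Z_R$. By (9) and (2), $\epsilon s\le2HR+U$, so $R\ge s/(3H^2)$. By (3), the number of modest runs among them is at least

$$\frac R{2H}-U\ge\frac s{H^4}. \tag{10}$$

Each modest run lowers $\psi$. Suppose that one begins with play $t+1$, at a count $s=T_i(t)\in[m,s^*)$. Play $t$ is of another arm, so $\phi(t-1)=I_i(t-1)$. By (9), the first payoff of the run lowers the average of the arm by at least $\epsilon/(s+1)$. Therefore

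$$\phi(t+1)\le I_i(t+1)\le\phi(t-1)+a_{t-1}+a_t-\frac{\epsilon}{s+1},$$

that is, $\psi(t+1)\le\psi(t-1)-\epsilon/(s+1)$. Different runs use disjoint pairs of steps.

Now take $s=mQ^k$ with $0\le k<4H^5$. By (10), at least $2s$ modest runs begin within the first $Qs$ plays of the arm. At least $s$ of them begin at a count in $[s,Qs)$. Together these lower $\psi$ by at least $\epsilon/Q\ge1/(2H^5)$. Summing over $k$, we find that $\psi$ falls by at least $2$. This is impossible, as $\psi(\tau)<2$ and $\psi(t^*-1)>0$. Thus (7) holds.

Finally, let $s=T_i(n)\ge1$, and let the latest run of the arm begin at count $s^*$. By (2), this run has $Z\le H+\eta s+U$. Whatever the size of $s^*$, (7) gives

$$Y(s)\le(\mu+5\epsilon)s^*+e^{H^8}\ln n+(\mu+\epsilon)(s-s^*)+H+\eta s+U,$$

which implies the theorem. ∎

**Theorem 3 (No Lasting Underestimates)** *On $G$, every arm $i$ satisfies $I_i(t)\ge\mu_i-6\epsilon$ for all $t\ge e^A$.*

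*Proof.* Write $\mu=\mu_i$, $Y=Y_i$ and $t_0=\lceil e^{H^3}\rceil$. Call a time $t$ *low* if $I_i(t)<\mu-2\epsilon$.

We first show that a steady run of arm $i$ that begins right after a low time $t\ge t_0$ continues until a time that is not low. Put $I=I_i(t)<1$ and $s=T_i(t)\le t$. After $j\ge1$ plays of the run,

$$I_i(t+j)\ge\frac{sI+(\mu-\epsilon)j}{s+j}\ge I+\frac{\epsilon j}{t+j}. \tag{11}$$

The other indices were at most $I$ at time $t$. By (6), they are now at most $I+j/(2t\ln t)$. As $\ln t\ge H^3$, arm $i$ has the strictly largest index for $1\le j\le Ht$. So the run lasts at least $Ht$ plays. At $j=Ht$, the first inequality of (11) gives $I_i(t+j)\ge\mu-\epsilon-1/(H+1)$, and this time is not low.

Now let $t\ge e^A$ be low; otherwise there is nothing to prove. Let $t'$ be the last time in $[t_0,t]$ that is not low, or $t'=t_0$ if there is none. Put $s=T_i(t)$ and $s'=T_i(t')$. In both cases

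$$s'I_i(t')\ge(\mu-2\epsilon)s'-t_0. \tag{12}$$

Let $r'+1,\dots,r$ be the runs of arm $i$ that contain one of the plays $t'+1,\dots,t$. By what we have just shown, only the first and the last of them can be steady. Since $r\le s$, (4) gives $r-r'\le e^H(2+\eta s+U)$. Then (2) gives

$$\sum_{j=r'+1}^rZ_j\le\epsilon s/2+t_0 .$$

The first of these runs may have had $j'\le s$ plays by time $t'$. For it we use

$$S_j-S_{j'}\ge(\mu-\epsilon)(j-j')-2\epsilon j'-2Z .$$

For the others we use $S_j\ge(\mu-\epsilon)j-Z$. Adding up,

$$Y(s)-Y(s')\ge(\mu-\epsilon)(s-s')-3\epsilon s-2t_0 .$$

Together with (12), this yields

$$sI_i(t)\ge s'I_i(t')+Y(s)-Y(s')\ge(\mu-5\epsilon)s-3t_0 .$$

Since $I_i(t)<1$, we have $s\ge c^2\ln t\ge A/H^2$. Hence $3t_0\le\epsilon s$, and the theorem follows. ∎

**Theorem 4** *Let Assumption 1 hold, let $N\ge\exp\exp(H^{10})$, and let $\overline X_n$ be the average of the first $n$ payoffs. With probability at least $1-1/H$, the following hold for all $n\ge N$:*

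- *$|\overline X_n-\mu^*|\le7\epsilon$;*
- *every arm with $\mu_i\le\mu^*-13\epsilon$ has $T_i(n)\le\sqrt N\ln n<n/K$.*

*Proof.* By (5), we may work on $G$. Summing Theorem 2 over the arms gives

$$n\overline X_n\le(\mu^*+6\epsilon)n+KA\ln n .$$

Let the last play of arm $i$ up to time $n$ be play $t+1$. The arms with $t<e^A$ have at most $e^A+1$ plays altogether. If $t\ge e^A$, then Theorem 3, applied to a best arm, shows that $I_i(t)\ge\mu^*-6\epsilon$. With $s=T_i(n)-1$, this gives

$$Y_i(s)\ge(\mu^*-6\epsilon)s-c\sqrt{s\ln n}. \tag{13}$$

Summing over the arms,

$$n\overline X_n\ge(\mu^*-6\epsilon)n-c\sqrt{Kn\ln n}-K-e^A-1 .$$

For $n\ge N$, the error terms in each of the two bounds on $n\overline X_n$ total at most $\epsilon n$.

If $\mu_i\le\mu^*-13\epsilon$, then (13) and Theorem 2 give $\epsilon s\le c\sqrt{s\ln n}+A\ln n$. Hence $T_i(n)\le e^A+2+A^2\ln n\le\sqrt N\ln n$. ∎

We can now prove the main result. We write $\exp^{(k)}$ for the $k$-fold iterated exponential, $V$ for the value of the root, and $\overline X_n$ for the average payoff of the first $n$ episodes.

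**Theorem 5** *Run UCT from an empty table, with any $c>0$ and any admissible replacement scheme, on any game. For $0<\delta<1$ let*

$$N=\exp^{(2D+1)}\bigl(C(g+1)(16K)^D/\delta\bigr),$$

*where $C$ is a suitable constant depending only on $c$. With probability at least $1-\delta$, the following hold for all $n\ge N$:*

- *$|\overline X_n-V|\le\delta$;*
- *every root move whose value differs from $V$ by at least $\delta$ has been played at most $\sqrt N\ln n<n/K$ times.*

*Consequently, almost surely, $\overline X_n\to V$, every suboptimal root move is played $O(\ln n)$ times, and the most frequently played root move is optimal from some time on. In particular, all this holds with a table of $D$ records.*

*Proof.* Put $x=C(g+1)(16K)^D/\delta$ and $n_0=1$. For $h\ge1$ put

$$\epsilon_h=16^{h-D-1}\delta,\qquad H_h=\lceil(xn_{h-1})^8\rceil,\qquad n_h=\lceil\exp\exp(H_h^{10})\rceil .$$

We prove the following by induction on $h\le D$. A search rooted at a position $v$ of height at most $h$, under any admissible scheme, satisfies

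$$|\mathbb E[\overline X_n]-V(v)|\le\epsilon_{h+1}/2\qquad\text{for all } n\ge n_h. \tag{14}$$

For a leaf the left side is zero. Let $v$ be internal, and regard its moves as arms. Their nominal values are the minimax values for the mover. By Rule 1, the record of $v$ is never lost, so these arms are played by UCB1.

Each run starts a new timer at the corresponding child. To the run we assign the payoffs that would be seen if the move were repeated forever, with the scheme continuing in any admissible way. The actual run reads an initial segment of this sequence, and the unused remainder has no influence on the search.

By the induction hypothesis and Lemma 10, Assumption 1 holds with $\epsilon=\epsilon_h$ and $H=H_h$, provided $C$ is large enough. For $n\ge n_h$, Theorem 4 bounds the left side of (14) by $7\epsilon_h+1/H_h\le8\epsilon_h=\epsilon_{h+1}/2$. This completes the induction.

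To bound $n_D$, put $y_h=2(xn_h)^{81}$. For large $C$ we have $n_h\le\exp\exp(y_{h-1}/2)$, and so

$$y_h\le y_{h-1}\exp\bigl(81e^{y_{h-1}/2}\bigr)\le\exp\exp(y_{h-1}).$$

Thus $n_D\le\exp^{(2D)}(2x^{81})\le N$. Since $13\epsilon_D\le\delta$ and $1/H_D\le\delta$, Theorem 4 applied at the root gives the finite-time statement. The almost sure statements follow by letting $\delta\to0$. ∎

The algorithm of [9] returns the move with the best average. Suppose that the move being selected has been played more often than every suboptimal move. Then it is optimal, and by (1) its average exceeds the average of every suboptimal move. So, almost surely, the move with the best average is optimal at all but $O(\ln n)$ of the first $n$ times.

### 2.4 Related research

The closest work is [9]. Its scheme TwoBigP is a two-level table in the style of Breuker et al. [2], which prefers shallow positions and positions whose parents were reached often. In the experiments of [9] the failure rate stayed positive only for very small tables. Powley et al. [12] recycle the least recently used nodes, and Rautureau et al. [13] study node recycling and two-level search for the GRAVE algorithm. These studies are experimental. We know of no earlier convergence guarantee for UCT with a table that cannot hold the game tree.

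Other Monte-Carlo algorithms are known to need little memory. Sparse sampling [7] and the adaptive sampling algorithm of Chang et al. [4] work depth-first. They obtain accurate values by completing a recursive evaluation of prescribed size before returning to the parent. UCT reconsiders every choice after every episode, so the length of a stay in a subtree depends on the payoffs. Theorems 2 and 3 deal with this dependence.

For unlimited memory, Shah, Xie and Xu [14] pointed out a gap in the concentration argument of [8, 9], and analysed a version with polynomial bias terms. We use none of the theorems of [8, 9]. Coquelin and Munos [6], with a correction by Orseau and Munos [11], showed that UCT with unlimited memory can need a tower of $\Omega(D)$ exponentials. The tower in Theorem 5 has height of the same order.

Two ingredients have precedents elsewhere. The potential $\phi$ is modelled on the prevailing charge in Weber's proof of the Gittins index theorem [15]. Restarts of growing length are a standard remedy for heavy tails; see Luby, Sinclair and Zuckerman [10].

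## 3 Counterexamples

### 3.1 Conventional tables

A *priority table* always keeps the record of the root. After each episode it also keeps the records of three groups of internal positions, among those reached so far:

- the $M_1$ shallowest;
- the $M_2$ whose parents were reached most often;
- the $M_3$ reached most recently, with the positions of one episode ordered by depth in a fixed direction.

All other records are deleted. The case $M_3=0$ is an idealized TwoBigP, with exact counts and no hash collisions. The case $M_1=M_2=0$ is least-recently-used replacement. For $M_3\ge D$ the table obeys Rule 1, so the next theorem also shows that Rule 2 cannot be dropped.

**Theorem 6** *Fix $c>0$ and let $M=2^d-1$. There is a game with $M+d+2$ internal positions, depth $d+2$ and deterministic payoffs in $\{0,\frac12,1\}$, whose root has one drawing and one winning move, with the following property. Under any priority table with $M_1,M_2,M_3\le M$, with probability tending to one as $d\to\infty$, the winning move has average at most $\frac14$ and at most $16c^2\ln n+1$ plays at all times $n\ge2$.*

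*Proof.* MAX moves at the root. Move 1 leads to a complete binary tree of height $d$ whose leaves are draws. Move 2 leads through $d$ forced moves to a MAX position $w$ with $2b$ moves, of which one wins and the rest lose. Here

$$t_0=100^d,\qquad b=\lceil16c^2\ln(4t_0)\rceil+1,$$

and $d$ is large. Let $\theta$ be the first episode that finds $b$ visits in the record of $w$. We identify two events, each of probability $1-o(1)$, and show that together they force $\theta=\infty$.

Before $\theta$, each visit to $w$ wins with conditional probability at most $1/b$. So, except with probability $\sum_{s\ge1}2^sb^{-s/4}=o(1)$, the average of move 2 never exceeds $\frac14$ before $\theta$. This is the first event. On it, up to and including episode $\theta$, move 2 can be selected at time $t$ with count $s\ge1$ only if

$$s\le16c^2\ln t. \tag{15}$$

In the tree of draws, UCT selects the less frequently played move, or a random one. From any state, two successive visits to a position include a given move with probability at least $\frac12$. By induction on the depth, the expected number of visits to this tree until a given position is reached is at most $4^d$, from any state. By repeated use of Markov's inequality, $j$ visits miss the position with probability at most $2^{-\lfloor j/(2\cdot4^d)\rfloor}$. A union bound gives the second event: for every $t\ge t_0$, the first $\lceil\sqrt t\rceil$ visits to this tree after episode $t$ reach all its $M$ internal positions.

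Assume both events. At times $2t_0\le t<\theta$, each of these $M$ positions has been reached at least $\sqrt t/3$ times. By (15), this is more often than the parent of $w$. They are also shallower than $w$. So $w$ can belong only to the third group, and $\lceil\sqrt t\rceil$ consecutive plays of move 1 after time $t$ delete its record.

Suppose that $\theta<\infty$, and that the record found in episode $\theta$ was created in episode $t+1$. Put $u=\max(t,2t_0)$. If $\theta>2u$, then at most $b$ of the episodes $u+1,\dots,2u$ visit $w$. One of the gaps then deletes the record, which is impossible. Thus $\theta\le2u$. By (15) and the choice of $b$, we have $\theta>4t_0$. Hence $t>2t_0$ and $\theta\le2t$.

The record survived episode $t+1$, so the third group is large enough to contain $w$ just after a visit. Had episode $t$ visited $w$, the record would have existed already. Episode $t$ therefore used move 1.

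Let $s$ and $y$ be the count and the total payoff of move 2 at time $t-1$, and put $z=c\sqrt{s\ln(t-1)}$. The index of move 1 at that time is $\frac12+O(\sqrt{\ln t/t})$, and $s=O(\ln t)$. As move 1 was selected,

$$y+z\le s/2+1,\qquad z\le0.6s .$$

The $b$ recorded visits used distinct moves, so they include at most one win. As move 2 is selected in episode $\theta$,

$$\frac{s+b}2\le y+1+c\sqrt{(s+b)\ln2t}\le y+1+z\Bigl(1+\frac b{2s}\Bigr)\Bigl(1+\frac1{\ln t}\Bigr).$$

Combining these inequalities and using (15),

$$\frac b2\le2+0.3b+\frac{0.6s+0.3b}{\ln t}\le2+0.4b+10c^2 .$$

This is false for large $d$. Thus $\theta=\infty$, and the first event together with (15) gives the theorem. ∎

### 3.2 Limits of the main result

The number of records in Theorem 5 cannot be reduced, and chance moves inside the tree cannot be allowed. Also, keeping only the line can slow the convergence of the value greatly.

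**Theorem 7** *Consider UCT with an arbitrary replacement scheme, which may know the game.*

*(a) If the table holds at most $D-1$ records, there is a game of depth $D$ and value $1$ with $\mathbb E[\overline X_n]\le\frac12$ for all $n$.*

*(b) If chance moves are allowed and the table holds at most $M$ records, there is a game of depth $D$ and value $1$ with $\mathbb E[\overline X_n]\le\frac12+M2^{-D}$ for all $n$.*

*(c) If the scheme always keeps the record of the root and keeps no record off the line, there is a game of depth two and value $1$ with $\liminf_n(1-\overline X_n)\ln n>0$ almost surely. With unlimited memory, the same game has $1-\overline X_n=O(\ln n/n)$.*

*Proof.* A *test* is a MAX position with two moves, one of which loses at once. The other move leads to the next test, or to a win if there is none.

(a) Take $D$ tests in succession. At the start of each episode one of them has no record, and is played at random if reached.

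(b) Let $D-1$ fair chance moves lead to one of $2^{D-1}$ tests. The test reached has a record with probability at most $M2^{1-D}$.

(c) Let MIN choose between two tests at the root. With unlimited memory, each losing move is played $O(\ln n)$ times.

If only the line is kept, the first payoff of each run is a fair coin flip. Measure payoffs for MIN, and put $W_i(t)=T_i(t)I_i(t)$, which is non-decreasing in $t\ge2$. By the law of large numbers, there is almost surely a $\rho>0$ such that $W_i(t)\ge\rho r$ once $r$ runs of arm $i$ have begun. Since $1/I_i=T_i/W_i$, a play in the $r$th run increases $1/I_i$ by at most $1/(\rho r)$.

Let $J(t)=\min(I_1(t),I_2(t))$. A play that lowers $J$ leaves the played arm with the strictly smaller index, and so ends its run. Therefore

$$\frac1{J(n)}\le\frac1{J(2)}+\frac2\rho\sum_{r=1}^n\frac1r=O(\ln n).$$

The total payoff of MIN is at least $nJ(n)-c\sqrt{2n\ln n}$, which proves the claim. ∎

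## 4 Conclusions

We have determined the memory that UCT needs in order to converge on all games of depth $D$: it is exactly $D$ records. Convergence is guaranteed for every replacement scheme that protects the current line and clears subtrees on a slowly lengthening random schedule. Preferring shallow, frequent or recent positions gives no such guarantee, even for a table nearly as large as the game.

These results concern convergence, and the bound of Theorem 5 is far too large to recommend the smallest table for play. Theorem 7(c) shows that some loss of speed is real. The best trade-off between table size and convergence time remains open, as does the effect of hash collisions.

## A Technical Details

We use two standard inequalities. In both, $(F_r)$ is a martingale with $F_0=0$.

**Lemma 8 (Hájek–Rényi–Chow inequality [5])** *If $\mathbb E[(F_r-F_{r-1})^2]\le\sigma^2$ for all $r$, then for $\alpha,\beta>0$,*

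$$\mathbb P\bigl(|F_r|>\alpha r+\beta\text{ for some } r\bigr)\le\sum_{r\ge1}\frac{\sigma^2}{(\alpha r+\beta)^2}\le\frac{\sigma^2}{\alpha\beta}.$$

**Lemma 9 (Hoeffding–Azuma inequality, see [3])** *Suppose that, given the past, $F_j-F_{j-1}$ lies in an interval of fixed length $l_j$. Then for $x>0$,*

$$\mathbb P(|F_r|>x)\le2\exp\Bigl(-2x^2\Big/\sum_{j\le r}l_j^2\Bigr).$$

The next lemma is the only place where the particular schedule of Rule 2 is used. It turns a bound on the bias of a search into Assumption 1 for the move that leads to it.

**Lemma 10** *Let $w$ be a position and let $n_0\ge1$. Suppose that a search rooted at $w$, under any admissible scheme, satisfies $|\mathbb E[\overline X_n]-V(w)|\le\epsilon/2$ for all $n\ge n_0$. Then the runs of the move leading to $w$ satisfy Assumption 1 for every integer*

$$H\ge C_1\bigl((g+1)n_0K^D/\epsilon\bigr)^8,$$

*where $C_1$ depends only on $c$.*

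*Proof.* By symmetry, let MAX make the move, and write $\mu=V(w)$. If $w$ is a leaf, give it a fictitious timer. All probabilities are conditional on the past before the run.

*The second moment of $Z$.* Condition also on $\gamma,\lambda_1,\lambda_2,\dots$. Given everything before it, a life of length $l$ is an admissible search of $l$ episodes rooted at $w$. If $l\ge n_0$, its expected total payoff is within $\epsilon l/2$ of $l\mu$.

Let $W$ be the total length of the lives shorter than $n_0$. Consider the lives completed within the first $s$ episodes, and let $F^{(s)}$ be the sum of their total payoffs minus the conditional means of these totals. A life of length $l$ is preceded by lives of all lengths $1,\dots,l-1$. Every life begun within the first $s$ episodes therefore has length at most $3\sqrt s$. Hence

$$|S_s-s\mu|\le g+W+|F^{(s)}|+3\sqrt s+\epsilon s/2 .$$

It follows that $Z\le g+W+\sup_s\xi_s$, where

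$$\xi_s=\max\bigl(0,\ |F^{(s)}|+3\sqrt s-\epsilon s/2\bigr)\le4s .$$

The squared lengths of the completed lives sum to at most $3s^{3/2}$. For $s\ge144/\epsilon^2$, Lemma 9 gives

$$\mathbb P(\xi_s>0)\le\mathbb P\bigl(|F^{(s)}|>\epsilon s/4\bigr)\le2e^{-\epsilon^2\sqrt s/24}.$$

For smaller $s$, the last expression exceeds one and so still bounds $\mathbb P(\xi_s>0)$. Thus

$$\mathbb E\Bigl[\sup_s\xi_s^2\Bigr]\le\sum_{s\ge1}32s^2e^{-\epsilon^2\sqrt s/24}\le C_2^2\epsilon^{-12}$$

for an absolute constant $C_2$.

Now remove the conditioning on the timer. The number of lives of each length is geometric with second moment $6$, so $\mathbb E[W^2]^{1/2}\le2n_0^2$. Altogether,

$$\mathbb E[Z^2]^{1/2}\le L:=g+2n_0^2+C_2\epsilon^{-6}. \tag{16}$$

The same bound holds conditionally on $\gamma=0$.

*Modest runs.* The first episode of a life is a uniformly random playout from $w$. With probability at least $K^{-D}$ both players move optimally, and the leaf reached has mean $\mu$. A variable $X\in[0,1]$ with mean $\mu$ satisfies

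$$\mathbb P(X\ge\mu-\epsilon/2)\ge\epsilon/2,\qquad \mathbb P(X\le\mu+\epsilon/2)\ge\epsilon/2 .$$

So each of these two events has probability at least $p=\epsilon K^{-D}/2$ for the payoff of the playout. Taking $\gamma=0$, we see that the run is modest with probability at least $p/(g+1)$.

*Steady runs.* Let $B=\lceil4L/\epsilon\rceil$. Consider the event that $\gamma=0$, that $\lambda_1=\dots=\lambda_{B+1}=1$, and that each of the first $B$ payoffs is at least $\mu-\epsilon/2$. Its probability is at least $(p/2)^B/(g+1)$. On this event, $S_s\ge(\mu-\epsilon)s$ for $s\le B$, and

$$S_B\ge(\mu-\epsilon)B+2L .$$

Given the event, the remaining payoffs form a run of the same kind with $\gamma=0$. By (16), its variable $Z$ is at most $2L$ with probability at least $\frac34$. In that case the whole run is steady. Hence

$$\mathbb P(\text{steady})\ge\frac{3(p/2)^B}{4(g+1)} .$$

For a suitable $C_1$, the stated lower bound on $H$ exceeds each of $L$, $(g+1)/p$, $\ln(2g+2)+B\ln(2/p)$ and $\max(H_0,K,1/\epsilon,c,1/c)$. This gives Assumption 1. ∎
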